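# Which Plug-in Tests Can Be Made Exactly Distribution-Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit (GoF) tests for the models of robust statistics are computed from data standardized by estimated parameters, and their null distributions are usually known only in the limit. The test of elliptical symmetry built on Tyler's estimator is an exception, provided the centre is known. We determine when the effect of the plug-in step can be removed exactly. For an arbitrary hypothesis on the law of i.i.d. observations, an asymptotically linear statistic is equivalent to an exactly distribution-free one if and only if its influence function lies in the closed span of the gradients of the polynomial identities satisfied by the hypothesis. This gives the best Pitman efficacy of exactly similar tests, with no regularity conditions on the hypothesis. A single construction turns any asymptotic p-value built from such statistics into one that is exactly uniform at every sample size and differs from it by $o_P(1)$. We show that exactness costs no local power for symmetry under any compact connected Lie group in unknown coordinates, or for the Student family with unknown degrees of freedom. In contrast, for the angular hypothesis behind the Tyler-based test, every exact test is powerless once the centre is unknown.

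## I. Introduction

A statistical model is rarely specified completely. Before checking it, one estimates a centre, a scatter matrix or a tail index. The standardized observations are then exchangeable but dependent, and the law of the test statistic depends on the unknown population. Critical values are taken from a limit theorem or from resampling, so the actual false alarm rate is unknown. One can control it by a worst-case bound, usually at a loss of power. We ask when a test can have exactly its nominal level under every null distribution and keep the power of the asymptotic test.

### A. Tests for Elliptical Symmetry

Beran [3] tests ellipticity with the ranks and directions of standardized data. Koltchinskii and Sakhanenko [4] and Albisetti et al. [5] construct omnibus tests and calibrate them by the bootstrap. Manzotti et al. [6] obtain a chi-square limit for a statistic made of spherical harmonics. Babić et al. [7] derive asymptotically optimal tests against skew-elliptical alternatives, and Tang and Li [8] derive the limit law of a kernel statistic. High-dimensional tests appear in [9], [10]. The level guarantees of these procedures are asymptotic.

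Soloveychik [1] assumes a known centre, discards the radii, whitens the directions by Tyler's estimator [2], and applies the Ajne and Giné statistics [11]. The null law of the result is free of the population at every sample size, because the linear group acts transitively on the null laws of the directions. The same mechanism is used for the spherical Cauchy model in [12]. It is unavailable when the centre is unknown or the radii are used.

### B. Similar Tests

Tests with a constant null rejection probability were introduced by Neyman and Pearson [13], and Feller [14] showed that nontrivial ones need not exist. The standard constructions use invariance or condition on a sufficient statistic. Wijsman [15] and Linnik [16] go further for incomplete exponential families, using differential operators and ideals of analytic functions. Lehmann [17] obtains exact nonparametric tests from unbiased kernels evaluated on disjoint blocks, a device that generally loses efficiency.

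The closest recent work is algebraic or convex-geometric. McCormack [18] characterizes the existence of unbiased tests in multinomial models by separating polynomials. Zhang, Ramdas and Wang [19] give criteria for the existence of exact p-values, chiefly for polytopes of distributions. Sturma, Drton and Leung [20] test polynomial constraints by U-statistics with asymptotic calibration. Khmaladze's transform [21] removes the plug-in effect in the limit. These works do not determine the local power available to exact tests of a general hypothesis.

### C. Our Approach and Contribution

We attach to any hypothesis and any null law $P$ a space $N(P)$, spanned by the gradients of the bounded kernels whose mean vanishes on the whole hypothesis. Theorem 1 corrects any test that depends asymptotically on $N(P)$ into an exact one. Theorem 2 shows that $N(P)$ is precisely the space of influence functions of exact pivots, and finds the best local slope of a similar test.

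The main tool is a central limit theorem that holds exactly after a small randomized perturbation of the sum. Its proof adapts the heat-equation hedging behind the game-theoretic central limit theorem of Shafer and Vovk [22].

We then apply the criterion to hypotheses of robust statistics (Theorem 3, Proposition 2 and Theorem 4). One conclusion concerns the reduction to directions in [1]. With a known centre, this reduction makes the test exact. With an unknown centre, it rules out every useful exact test, although ellipticity itself can be tested exactly at no cost.

Sections II and III set up the problem, and Section IV introduces the tools. The general results are in Section V and their applications in Section VI. Section VII compares the construction with other approaches, and Section VIII concludes. The longer proofs are collected in the Appendix.

## II. Notation and Setup

The observations $X_1,\dots,X_n$ are i.i.d. in a standard Borel space $\mathcal X$. Statistics may also use independent auxiliary randomness. We write $Pf=\int f\,dP$, and $P^m$ for the product measure. The space $L_0^2(P)$ consists of the centred square-integrable functions. Orthogonal complements are taken in it, and $\Pi_V$ is the projection onto $V$. For $\psi\in L^2_0(P)$ put
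$$\mathbb G_n\psi=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i).$$
The standard normal distribution function, density and upper $\alpha$-quantile are $\Phi$, $\phi$ and $z_\alpha$, where $0<\alpha<1$.

**Definition 1.** A law on $\mathbb R^p$, $p\ge2$, is *elliptical* if it is an invertible affine image of a rotation-invariant law. A law on the unit sphere is *angular central Gaussian* (ACG) if it is the law of the direction of a nondegenerate centred Gaussian vector.

**Definition 2.** Let $\mathcal P$ be a nonempty set of laws on $\mathcal X$. A statistic is a *pivot* if its law is the same under all $P\in\mathcal P$. It is an *exact p-value* if that law is uniform on $[0,1]$. A test $\varphi:\mathcal X^n\to[0,1]$ is *similar* if $P^n\varphi=\alpha$ for all $P\in\mathcal P$.

A path $(P_t)$ through $P=P_0$ has *score* $g$ if it is differentiable in quadratic mean at $t=0$ with score $g$ [23]. The *tangent space* $T(P)$ is the closed span of the scores of paths inside $\mathcal P$.

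## III. Problem Formulation and State of the Art

### A. Main Goal

For an arbitrary set $\mathcal P$, consider
$$\mathcal H_0:\ \text{the law of }X_1\text{ is in }\mathcal P,\qquad \mathcal H_1:\ \text{it is not}.$$
We want to know which alternatives similar tests can detect, how much local power they can have, and when a given asymptotic test can be made similar.

### B. The Asymptotic Benchmark

**Proposition 1** ([23], [24]). *Suppose the scores of null paths through $P$ are dense in $T(P)$. Let the tests $\varphi_n$ have asymptotic level at most $\alpha$ under $P'_{s/\sqrt n}$, for every null path $(P'_s)$ through $P$ that has a score and every $s$. If $(P_t)$ has score $g$ and $t>0$, then*
$$\limsup_n P^n_{t/\sqrt n}\varphi_n\le\Phi\big(t\|\Pi_{T(P)^\perp}g\|-z_\alpha\big).\tag{1}$$

Similar tests also obey (1). They face a further constraint, since their level must be exact at null laws far from $P$.

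## IV. Problem Reformulation and Exchangeability

### A. Methodology

The power of a test is a polynomial in the underlying law. We therefore study the polynomials that vanish on $\mathcal P$.

**Definition 3.** An *identity* of order $m$ is a bounded measurable $h:\mathcal X^m\to\mathbb R$ with $P^mh=0$ for all $P\in\mathcal P$. Its *gradient* at $P\in\mathcal P$ is
$$\dot h_P(x)=\sum_{j=1}^m\mathbb E_P\,h(X_1,\dots,X_{j-1},x,X_{j+1},\dots,X_m).$$
The *normal space* $N(P)\subset L_0^2(P)$ is the closed span of all gradients. For a family $\mathcal I$ of identities, $N_{\mathcal I}(P)$ is the closed span of their gradients. The *algebraic closure* $\overline{\mathcal P}$ is the set of laws $Q$ with $Q^mh=0$ for every identity.

For $u\in L^2_0(P)$,
$$\langle\dot h_P,u\rangle=\mathbb E_P\Big[h\sum_{j=1}^mu(X_j)\Big].\tag{2}$$
This is the derivative of $Q\mapsto Q^mh$ at $P$ in the direction $uP$. Any polynomial in the means of finitely many bounded functions has the form $Q^mh$, so it defines an identity if it vanishes on $\mathcal P$.

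### B. Identities and Signed Mixtures

**Lemma 1.**

1. *$N(P)\subset T(P)^\perp$.*
2. *A law $Q$ is in $\overline{\mathcal P}$ if and only if every similar test, at every sample size, has power $\alpha$ at $Q$.*
3. *Suppose all laws considered are dominated by a probability measure $\lambda$. Then $Q\in\overline{\mathcal P}$ if and only if each $Q^n$ is a total variation limit of linear combinations of $P^n$, $P\in\mathcal P$. Moreover, one countable family $\mathcal I$ defines $\overline{\mathcal P}$ and satisfies $N_{\mathcal I}(P)=N(P)$ for all $P\in\mathcal P$.*

*Proof.* For 1, differentiate $P_t^mh=0$ along a null path and use (2). For 2, $\varphi-\alpha$ is an identity when $\varphi$ is similar, and $\alpha+\epsilon h$ is a similar test for small $\epsilon$. The first claim of 3 is the Hahn–Banach theorem in $L^1(\lambda^n)$. For the second, take for each $m$ a countable $L^1(\lambda^m)$-dense subset of the identities bounded by one. ∎

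Infinite exchangeable sequences are mixtures of i.i.d. sequences, while finite ones are signed mixtures [25]. A conservative test keeps its level under ordinary mixtures of null laws. A similar test keeps it under signed mixtures as well.

### C. An Exact Central Limit Theorem

An identity supplies variables whose mean is known and whose distribution is otherwise unknown. This is enough to produce an exactly Gaussian statistic.

**Lemma 2.** *For every $d\ge1$, $M>0$ and $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. For each $L\ge1$ and each $d\times d$ matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le M^2$, there is a randomized statistic $R$ of $Y_1,\dots,Y_L\in\mathbb R^d$, depending measurably on $\Sigma$, such that whenever the $Y_i$ are i.i.d., centred and bounded in norm by $M$:*

1. *$R\sim\mathcal N(0,\Sigma)$ exactly, whatever the covariance of $Y_1$;*
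2. *if $L\ge1/\delta$ and $\|\operatorname{Cov}Y_1-\Sigma\|\le\delta$, then $\mathbb P\big(\|R-L^{-1/2}\sum_iY_i\|>\epsilon\big)\le\epsilon$.*

*Proof.* See the Appendix.

## V. Exact Tests for an Arbitrary Hypothesis

**Definition 4.** Let $\mathcal I$ be a family of identities. A sequence of statistics $V_n\in[0,1]$ is *$\mathcal I$-regular* at $P\in\mathcal P$ if two conditions hold. First, $V_n$ is asymptotically uniform under $P$. Second, for every $\epsilon>0$ there are $\psi_1,\dots,\psi_d\in N_{\mathcal I}(P)$ and a Lipschitz $F:\mathbb R^d\to[0,1]$ with
$$\limsup_n\mathbb E_P\big|V_n-F(\mathbb G_n\psi_1,\dots,\mathbb G_n\psi_d)\big|\le\epsilon.\tag{3}$$

The functions $F$ and $\psi_j$ may depend on $P$ and need not be known. Condition (3) describes the usual p-values of Wald, Cramér–von Mises and Kolmogorov type, including consistently bootstrapped ones, when their influence functions lie in $N_{\mathcal I}(P)$.

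**Theorem 1** (Exact Correction). *Let $\mathcal P$ be any hypothesis, $\mathcal I$ a countable family of its identities, and $V_n\in[0,1]$ any sequence of statistics. There are statistics $U_n$ such that:*

1. *$U_n$ is exactly uniform on $[0,1]$ for every $n$ and every $P\in\mathcal P$;*
2. *$U_n-V_n\to0$ in probability under every $P\in\mathcal P$ at which $V_n$ is $\mathcal I$-regular, and hence under all alternatives contiguous to such a $P$;*
3. *$U_n\to0$ in probability under every law that violates an identity in $\mathcal I$.*

*Proof.* See the Appendix.

In particular, the tests $\{U_n\le\alpha\}$ and $\{V_n\le\alpha\}$ have the same limiting local power. Part 1 holds even at null laws where the limit theory of $V_n$ fails, for example through a lack of moments. Part 3 and Lemma 1 give a dichotomy: against a fixed alternative, either every similar test is powerless or some sequence of them is consistent.

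The next theorem shows that $N(P)$ cannot be replaced by a larger space.

**Theorem 2** (Exact Pivots and Their Power). *Let $\mathcal P$ be any hypothesis and let $P\in\mathcal P$.*

1. *Let $\psi\in L_0^2(P)$ have unit norm. There are pivots $Z_n$ with $Z_n-\mathbb G_n\psi\to0$ in $P$-probability if and only if $\psi\in N(P)$. They can then be chosen exactly standard normal.*
2. *If a path $(P_t)$ through $P$ has score $g$, then*
$$\lim_{n\to\infty}\ \sup_{\varphi\text{ similar}}\ \frac{d}{dt}\Big|_{t=0}P^n_{t/\sqrt n}\varphi=\phi(z_\alpha)\,\|\Pi_{N(P)}g\|.\tag{4}$$
*This limit is attained by similar tests whose power at $P_{t/\sqrt n}$ tends to $\Phi(t\|\Pi_{N(P)}g\|-z_\alpha)$ for every $t$.*

*Proof.* If $\psi\in N(P)$, then $\psi\in N_{\mathcal I}(P)$ for some countable $\mathcal I$. Apply Theorem 1 to $V_n=\Phi(\mathbb G_n\psi)$ and put $Z_n=\Phi^{-1}(U_n)$.

Conversely, let $Z_n$ be such pivots. The conditional mean of $\sin Z_n$ given the data, minus its null mean, is an identity. Hence (2) gives, for $u\perp N(P)$,
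$$0=\mathbb E_P[\sin(Z_n)\,\mathbb G_nu]\longrightarrow e^{-1/2}\langle\psi,u\rangle .$$
The limit follows from the central limit theorem and uniform integrability. Thus $\psi\in N(P)$.

The derivative in (4) equals $\mathbb E_P[\varphi\,\mathbb G_ng]$. Since $\varphi-\alpha$ is an identity, (2) allows us to replace $g$ by $g'=\Pi_{N(P)}g$. With $c=z_\alpha\|g'\|$,
$$\mathbb E_P[\varphi\,\mathbb G_ng']\le c\alpha+\mathbb E_P(\mathbb G_ng'-c)_+\longrightarrow\phi(z_\alpha)\|g'\|.$$
If $g'=0$, the constant test attains this bound. Otherwise take $\{Z_n>z_\alpha\}$ with $\psi=g'/\|g'\|$. Its slope converges to the bound, and Le Cam's third lemma gives its power. ∎

Comparing (4) with (1), the best Pitman efficacy of exact tests, relative to the asymptotic bound, is
$$\|\Pi_{N(P)}g\|^2\big/\|\Pi_{T(P)^\perp}g\|^2,\qquad g\notin T(P).$$
We say that *exactness is free* at $P$ if $N(P)=T(P)^\perp$. By Le Cam's third lemma, $T(P)^\perp$ contains the influence function of every asymptotically linear statistic whose limit law is unchanged by local perturbations within the null.

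**Corollary 1.** *Let $f$ be a bounded vector-valued function, let $\pi_1,\dots,\pi_s$ be polynomials, and let $\mathcal P=\{P:\pi_i(Pf)=0\text{ for all }i\}$. Exactness is free at every $P\in\mathcal P$ at which the functions $\psi_i=\nabla\pi_i(Pf)\cdot(f-Pf)$ are linearly independent in $L^2(P)$.*

*Proof.* The $\psi_i$ are gradients of identities. For a bounded centred $u$ orthogonal to them, the implicit function theorem gives $a_i(t)=o(t)$ with $(1+tu+\sum_i a_i(t)\psi_i)P\in\mathcal P$. Hence $T(P)^\perp\subset\operatorname{span}\{\psi_i\}$. ∎

## VI. Exact Tests in Robust Statistics

### A. Symmetry in Unknown Coordinates

Let a Lie group $G$, with Lie algebra $\mathfrak g$, act smoothly on a manifold $\mathcal X$. Let $K\subset G$ be a nontrivial compact connected subgroup. Write $\mathfrak s(Q)$ for the Lie algebra of the group of elements of $G$ that preserve $Q$.

**Theorem 3.** *Let $\mathcal P$ consist of the laws invariant under $aKa^{-1}$ for some $a\in G$. There is a countable family $\mathcal I$ of identities such that:*

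1. *a law $Q$ violates one of them if and only if $\dim\mathfrak s(Q)<\dim K$;*
2. *at every $P\in\mathcal P$ with $\dim\mathfrak s(P)=\dim K$, we have $N_{\mathcal I}(P)=T(P)^\perp$, and the null scores are dense in $T(P)$.*

*Proof.* See the Appendix.

No density, moments or finite Fisher information are required. Examples include real and complex elliptical symmetry, and rotational symmetry of directional data about an unknown axis.

For real ellipticity, $G$ is the affine group and $K=SO(p)$. If $Q$ is not concentrated on a hyperplane, its affine symmetry group is conjugate to a closed subgroup of $O(p)$ [26]. Part 1 therefore covers every such non-elliptical law, and part 2 covers every such elliptical law.

### B. The Student Family

The Student family with unknown degrees of freedom is neither an exponential family nor an orbit of the affine group.

**Proposition 2.** *Let $\mathcal P$ be the Student family on $\mathbb R^p$, $p\ge1$, with unknown centre, scatter matrix and degrees of freedom. There is a countable $\mathcal I$ with $N_{\mathcal I}(P)=T(P)^\perp$ for every $P\in\mathcal P$.*

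*Proof.* See the Appendix.

### C. The Angular Hypothesis with an Uncertain Centre

We now return to the hypothesis of [1] and allow uncertainty, however small, about the centre.

**Theorem 4.** *Let $p\ge2$, let $A\subset\mathbb R^p$ be an affine subspace, and let $O$ be a nonempty relatively open subset of $A$. Let $\mathcal P$ consist of the laws with a Lebesgue density for which the direction of $X-\mu$ is ACG for some $\mu\in O$. Let $Q$ have a Lebesgue density.*

1. *If $A=\mathbb R^p$, every similar test has power exactly $\alpha$ at $Q$, at every sample size.*
2. *If $A\ne\mathbb R^p$, let $X^\perp$ be $X$ minus its orthogonal projection onto $A$. Then $Q\in\overline{\mathcal P}$ if and only if the direction of $X^\perp$ is ACG under $Q$.*

*Proof.* See the Appendix.

In case 2, the proof shows that the test of [1] applied to the vectors $X_i^\perp$ detects every density that any exact test can detect. If $A$ is a hyperplane, the sign test takes its place. Case 1 also holds for every larger null hypothesis, such as angular symmetry about an unknown centre.

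## VII. Comparison to Other Tests

Invariance and conditioning give exact tests for special hypotheses. The bootstrap and martingale transforms apply widely but give asymptotic levels. Theorem 1 takes a regular test of the second kind and adds exactness without changing its limiting local power. Theorems 2 and 4 identify losses that no construction can avoid.

The results have three limitations.

- The corrected p-value is randomized, although at regular null laws and contiguous alternatives its decision differs from the original one with vanishing probability.
- The level is exact for every $n$, but the preservation of power is asymptotic. We give no rate and report no simulations.
- When $N(P)\ne T(P)^\perp$, formula (4) determines the best local slope. It does not determine the best power against two-sided local alternatives.

## VIII. Conclusion

For any hypothesis about i.i.d. data, its polynomial identities determine which alternatives exact tests can detect, which influence functions exact pivots can have, and the best Pitman efficacy of similar tests. When the gradients of the identities span the orthogonal complement of the tangent space, exactness costs no local power. This is the case for continuous symmetries in unknown coordinates and for the Student family. For the angular hypothesis of [1], knowledge of the centre is essential to exact testing.

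## Appendix

### Proof of Lemma 2

Put $\eta=\epsilon/4$. Choose a smooth partition of unity $\chi_0,\dots,\chi_J$ on $\mathbb R^d$ such that $\chi_0$ vanishes on the centred ball of radius $M/\sqrt\eta$, and the other functions have supports of diameter at most $\epsilon$. Let $\kappa=\eta/(J+1)$ and $Z\sim\mathcal N(0,\Sigma)$. Define
$$u_j=(1-\eta)\chi_j+\kappa,\qquad v_j(t,x)=\mathbb E\,u_j(x+\sqrt{1-t}\,Z).$$
Then $v_j\ge\kappa$, $\sum_jv_j=1$ and $\partial_tv_j=-\frac12\operatorname{tr}(\Sigma\nabla^2v_j)$. The spatial derivatives of $v_j$ up to order four are bounded. These bounds, and the constants $C$ below, depend only on $d,M,\epsilon$.

Let $S_k=L^{-1/2}\sum_{i\le k}Y_i$ and
$$m_j(k)=v_j(0,0)+L^{-1/2}\sum_{i\le k}\nabla v_j\Big(\frac{i-1}L,S_{i-1}\Big)\cdot Y_i .$$
Each $m_j$ is a martingale, because the $Y_i$ are centred. Its increments are bounded by $a=C/\sqrt L$, and $\sum_jm_j(k)=1$. Let $\tau$ be the first $k\ge0$ with $\min_jm_j(k)<a$, or $L$ if there is none. No coordinate can become negative by time $\tau$. Thus $m(\tau)$ is a probability vector, and optional stopping gives $\mathbb E\,m_j(\tau)=\mathbb E\,u_j(Z)$.

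Draw a label $I$ from $m(\tau)$. Given $I=j$, draw $R$ from the law proportional to $u_j(z)\,\mathcal N(0,\Sigma)(dz)$. Then
$$\mathbb P(I=j,\ R\in dz)=u_j(z)\,\mathcal N(0,\Sigma)(dz).\tag{5}$$
Summing over $j$ proves part 1.

For part 2, Taylor's formula and the heat equation show that the $i$-th increment of $v_j(k/L,S_k)-m_j(k)$ equals
$$\frac1{2L}\operatorname{tr}\Big[\nabla^2v_j\Big(\frac{i-1}L,S_{i-1}\Big)(Y_iY_i^\top-\Sigma)\Big]+O(L^{-3/2}).$$
Add and subtract $\operatorname{Cov}Y_1$, and apply Doob's inequality to the martingale part. This gives
$$\mathbb E\max_{j,k}|v_j(k/L,S_k)-m_j(k)|\le C\big(L^{-1/2}+\|\operatorname{Cov}Y_1-\Sigma\|\big).$$
For small $\delta$ we have $a\le\kappa/2$, and the maximum is at most $\kappa/2$ with probability at least $1-\eta/2$. On that event $\tau=L$, and $m_j(L)\le3\kappa/2$ whenever $\chi_j(S_L)=0$. Hence $\mathbb P(\chi_I(S_L)=0)\le2\eta$.

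By (5), $\mathbb P(\chi_I(R)=0)\le\eta$. By Chebyshev's inequality, $\mathbb P(\chi_0(R)>0)\le\eta$. Outside these three events, $I\neq0$ and both $R$ and $S_L$ lie in the support of $\chi_I$. ∎

### Proof of Theorem 1

Enumerate $\mathcal I$ as $h_1,h_2,\dots$, adding zero kernels if necessary.

*Step 1: candidates.* For each $d$, fix a countable family of Lipschitz functions $\mathbb R^d\to[0,1]$ that is dense among the continuous ones for locally uniform convergence. A *candidate* is a triple $c=(d,m,F)$, with $F$ in this family and $m$ at least the orders of $h_1,\dots,h_d$. Number the candidates by the positive integers.

Given $c$, cut the sample into blocks of length $m$. For each block, let $Y$ be $\sqrt m$ times the vector of U-statistics with kernels $h_1,\dots,h_d$. Under every null law these vectors are i.i.d., centred, and bounded by a constant $M_c$. Let $S_n^c$ be their sum divided by $\sqrt{\lfloor n/m\rfloor}$, and put
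$$W_n^c=F(S_n^c),\qquad\rho_n(c)=\mathbb E_P|V_n-W_n^c|,\qquad D_n(c,c')=\mathbb E_P|W_n^c-W_n^{c'}|.$$

If $V_n$ is regular at $P$, then
$$\inf_c\limsup_n\rho_n(c)=0.\tag{6}$$
To see this, approximate the $\psi_j$ in (3) by finite combinations of gradients. This gives a Lipschitz function of $\mathbb G_n\dot h$, where $\dot h$ is the vector of the first $d$ gradients for some $d$. By tightness, we may replace that function by a member of the countable family. Hoeffding's decomposition [23, Ch. 12] gives $\mathbb E\|Y-\mathbb G_m\dot h\|^2=O(1/m)$. The errors in different blocks are independent and centred, so $\limsup_n\mathbb E\|S_n^c-\mathbb G_n\dot h\|^2=O(1/m)$. Choosing $m$ last proves (6).

Also, each $D_n(c,c')$ converges as $n\to\infty$, uniformly over $P\in\mathcal P$. Indeed, group the data into blocks of length $mm'$. Up to a uniformly negligible term, $(S_n^c,S_n^{c'})$ is a normalized sum of i.i.d. centred vectors with a fixed bound. For such sums the central limit theorem holds uniformly on each bounded Lipschitz function.

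*Step 2: selection.* We choose a candidate by subsampling, in the spirit of [27]. Let $b=\lfloor n^{1/4}\rfloor$. Split the data into a pilot part and a checking part, each of size $b^2$, and a main part of size $n'=n-2b^2$.

Let $\hat\rho(c)$ be the average of $|V_b-W_b^c|$ over $b$ disjoint pilot groups of size $b$. Let $\hat\Sigma_c$ be the average of $YY^\top$ over the pilot blocks of candidate $c$. Let $\delta_{c,k}$ be given by Lemma 2 for $d$, $M_c$ and $\epsilon=1/(k(2+\operatorname{Lip}F))$.

For each fixed $k$, the following hold for all large $n$, uniformly over $\mathcal P$:

- $|D_{n'}(c,c')-D_b(c,c')|\le1/k$ and $\lfloor n'/m\rfloor\ge1/\delta_{c,k}$ for all $c,c'\le k$;
- with probability at least $1-1/k$, all $c\le k$ satisfy $|\hat\rho(c)-\rho_b(c)|\le1/k$ and $\|\hat\Sigma_c-\operatorname{Cov}Y\|\le\delta_{c,k}$.

They therefore hold along a deterministic sequence $k=k_n\to\infty$ that does not depend on $P$. For the finitely many remaining $n$, let $U_n$ be an auxiliary uniform variable.

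Let $\hat c$ minimize $\hat\rho$ over $c\le k$. On the event above, for every $c\le k$,
$$\begin{aligned}\rho_{n'}(\hat c)&\le\rho_{n'}(c)+D_b(\hat c,c)+1/k\\&\le\rho_{n'}(c)+\rho_b(\hat c)+\rho_b(c)+1/k\\&\le\rho_{n'}(c)+2\rho_b(c)+3/k.\end{aligned}$$
By (6), $\rho_{n'}(\hat c)\to0$ in probability at every regular $P$.

*Step 3: exactness.* Condition on the pilot. Apply Lemma 2 to the main blocks of $\hat c$, with $\Sigma=\hat\Sigma_{\hat c}$, and let $W=F(R)$. Under every null law, $R$ is conditionally $\mathcal N(0,\hat\Sigma_{\hat c})$. Hence the conditional distribution function $H$ of $W$ is known. With an auxiliary uniform $\zeta$, the variable
$$U''=H(W-)+\zeta\,\big(H(W)-H(W-)\big)$$
is exactly uniform.

Let $V'$ be $V_{n'}$ computed from the main part. At a regular $P$, Step 2 and Lemma 2 give $\mathbb E[|W-V'|\mid\text{pilot}]\to0$ in probability. Since $V'$ is independent of the pilot and asymptotically uniform, $\sup_{x\in[0,1]}|H(x)-x|\to0$ in probability. Thus $U''-V'\to0$. Also $V'-V_n\to0$ by (3), because deleting $o(n)$ observations changes each $\mathbb G_n\psi$ by $o_P(1)$.

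*Step 4: consistency.* Split the checking part into $b$ groups of size $b$. Cut group $j$ into blocks whose length is the order of $h_j$. For each block, toss a coin with success probability $\frac12+h_j/(2+2\|h_j\|_\infty)$. Let $\pi_j$ be the randomized two-sided binomial p-value for fairness, or an auxiliary uniform variable if there is no block.

Under the null the $\pi_j$ are independent and uniform. So $U'=1-(1-\min_j\pi_j)^b$ is uniform and independent of $U''$. Define
$$U_n=\begin{cases}U',&U'\le1/b,\\ 1/b+(1-1/b)U'',&U'>1/b.\end{cases}$$
Under the null, $U_n$ is exactly uniform and $U_n-U''\to0$ in probability. This proves parts 1 and 2.

If $Q$ violates $h_j$, the coins of group $j$ have a fixed bias. By Hoeffding's inequality, $\pi_j\le e^{-\beta b}$ with probability tending to one, for some $\beta>0$. For large $n$ this implies $U_n=U'\le1/b$, which proves part 3. ∎

### Proof of Theorem 3

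For $\xi\in\mathfrak g$ and $f\in C_c^\infty(\mathcal X)$, put $\xi f(x)=\frac d{dt}f(e^{t\xi}x)|_{t=0}$. Then
$$\mathfrak s(Q)=\{\xi:Q(\xi f)=0\text{ for all }f\}.$$
A similar description of symmetries as the kernel of a linear map is used for estimation in [28].

Let $r=\dim G-\dim K$, and consider the bounded kernels
$$h(x_0,\dots,x_r)=\det\big[(\xi_if_j)(x_j)\big]_{i,j=0}^r.\tag{7}$$
Different columns involve different observations, so $Q^{r+1}h=\det[Q(\xi_if_j)]$. The bilinear form $(\xi,f)\mapsto Q(\xi f)$ has rank $\dim G-\dim\mathfrak s(Q)$. Hence all these means vanish if and only if $\dim\mathfrak s(Q)\ge\dim K$. In particular, the kernels (7) are identities.

To form $\mathcal I$, take the $\xi_i$ from a basis. Take the $f_j$ from a countable set that approximates each test function in $C^1$ with supports in a common compact set. By multilinearity and continuity, $\mathcal I$ has the same zeros and the same closed span of gradients as the full family (7). This proves part 1.

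For part 2, replace $K$ by a conjugate so that $P$ is $K$-invariant. Then $\mathfrak s(P)$ is the Lie algebra $\mathfrak k$ of $K$. Choose a basis $\xi_1,\dots,\xi_r$ of a complement of $\mathfrak k$, and test functions with $P(\xi_if_j)=\delta_{ij}$. Let
$$\mathcal D=\{f\in C_c^\infty:P(\xi f)=0\text{ for all }\xi\in\mathfrak g\}.$$
For $\xi_0\in\mathfrak k$ and $f_0\in\mathcal D$, the mean of the matrix in (7) is $\operatorname{diag}(0,1,\dots,1)$. The gradient of (7) is therefore $\xi_0f_0$.

Let $u\perp N_{\mathcal I}(P)$. The space $\mathcal D$ is stable under $f\mapsto f\circ k$ for $k\in K$, since $P(\xi(f\circ k))=P((\operatorname{Ad}_k\xi)f)$. Thus, for $f\in\mathcal D$, the function $k\mapsto P(u\cdot f\circ k)$ has zero derivative. It is constant because $K$ is connected.

Averaging over $K$ gives $P(wf)=0$, where $w=u-\bar u$ and $\bar u$ is the $K$-average of $u$. Since $\mathcal D$ is the common kernel of the finitely many functionals $f\mapsto P(\xi_if)$, there is $\xi\in\mathfrak g$ with
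$$P(wf)=P(\xi f)\qquad\text{for all }f\in C^\infty_c.\tag{8}$$

We show that $w$ is the score of the null path $P_t=(e^{t\xi})_*P$, by the usual argument for finite Fisher information. Put $w_t=w\circ e^{-t\xi}$. Applying (8) to $f\circ e^{s\xi}$ and integrating gives
$$P_t-P=\int_0^tw_sP_s\,ds.$$
Hence every $P_t$ is dominated by $\nu=\int P_se^{-|s|}ds$. The densities $q_t(x)$ can be chosen absolutely continuous in $t$, with derivative $w_tq_t$. Apply the chain rule to $\sqrt{q_t+\epsilon}$ and let $\epsilon\downarrow0$ to obtain
$$\sqrt{q_t}-\sqrt{q_0}=\frac12\int_0^tw_s\sqrt{q_s}\,ds .$$
The integrand has constant finite norm in $L^2(\nu)$. By Lebesgue's differentiation theorem, the path is differentiable in quadratic mean at almost every $t$, with score $w_t$. Transporting by $e^{-t\xi}$ gives the claim at $t=0$.

Finally, let $v$ be bounded, continuous, centred and $K$-invariant. The null path $(e^{t\xi})_*((1+tv)P)$ has density $(1+t\,v\circ e^{-t\xi})q_t$, and so has score $w+v$. Such $v$ approximate $\bar u$ in $L^2(P)$. Thus every $u\perp N_{\mathcal I}(P)$ is a limit of null scores. Together with Lemma 1, this proves part 2. ∎

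### Proof of Proposition 2

A Student density is $f\propto q_0^{-c_0}$, where $c_0>p/2$ and $q_0$ is a positive quadratic polynomial with positive definite leading part. Let $\mathfrak g$ now be the vector space of pairs $\xi=(q,b)$, where $q$ is a polynomial of degree at most two and $b$ is an affine vector field. For a smooth compactly supported vector field $w$, put $\xi w=\operatorname{div}(qw)-b\cdot w$. Then
$$P(\xi w)=-\int w\cdot\big(b-c_0\,q\,\nabla q_0/q_0\big)f .$$
Since $q_0$ is irreducible over $\mathbb R$, this vanishes for all $w$ exactly when $\xi$ is a multiple of $\xi_0=(q_0,c_0\nabla q_0)$.

With $r=\dim\mathfrak g-1$, the determinants (7), with vector fields $w_j$ in place of $f_j$, are therefore identities. We add a second family. Given $w_1,\dots,w_r$, let $\xi(Q)\in\mathfrak g$ be the cofactor solution of the $r$ linear equations $Q(\xi w_j)=0$. It is polynomial in $Q$. For Student $Q$, its components $(q,b)$ satisfy $b\wedge\nabla q=0$, with the wedge product taken in the space of affine fields. The coordinates of this equation are identities. Restricting the $w_j$ to a countable dense set in both families defines $\mathcal I$.

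Let $u\perp N_{\mathcal I}(P)$. Complete $\xi_0$ to a basis and choose $w_j$ with $P(\xi_iw_j)=\delta_{ij}$ for $i,j\ge1$. As in the previous proof, $P(u\,\xi_0w)=0$ whenever $P(\xi w)=0$ for all $\xi$. Hence there is $\lambda=(q_1,b_1)\in\mathfrak g$ with
$$P(u\,\xi_0w)+P(\lambda w)=0\qquad\text{for all }w.\tag{9}$$

Normalize the cofactor solution so that $\xi(P)=\xi_0$. Differentiate $Q(\xi(Q)w_j)=0$ in the direction $uP$ and compare with (9). The derivative of $\xi(Q)$ equals $\lambda$ modulo $\xi_0$. Orthogonality to the second family then gives $(b_1-c_0\nabla q_1)\wedge\nabla q_0=0$, so $b_1=c_0\nabla q_1+c_1\nabla q_0$ for a constant $c_1$.

Equation (9) now says, in the sense of distributions, that
$$\nabla u=-\nabla\big(c_0q_1/q_0+c_1\log q_0\big).$$
Thus $u$ is the score of the Student path proportional to $(q_0+tq_1)^{-(c_0+tc_1)}$. ∎

### Proof of Theorem 4

Suppose first that $A\ne\mathbb R^p$. Under the null the direction of $X^\perp$ is ACG, since projections of Gaussian vectors are Gaussian. The sum of the Tyler-whitened Ajne and Giné statistics of the $X_i^\perp$ is then a pivot.

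Under any $Q$ with a density, Tyler's estimator converges to its population value [2]. The statistic divided by $n$ therefore converges to the Ajne–Giné discrepancy of the whitened law. This is positive unless that law is uniform [11], that is, unless the direction of $X^\perp$ is ACG. The exact critical values are $o(n)$, so the test is consistent against every other $Q$. When $A$ is a hyperplane, the sign test gives the same conclusion. This proves the "only if" statement of part 2.

For the converse, let the direction of $X^\perp$ be ACG under $Q$. Choose affine coordinates $x=(x',x'')$ in which $A=\mathbb R^k\times\{0\}$ and $x''/\|x''\|$ is uniform under $Q$. Outside $A$, use the coordinates
$$y=x'/\|x''\|\in\mathbb R^k,\qquad v=1/\|x''\|>0,\qquad\omega=x''/\|x''\|,$$
and take densities with respect to $dy\,dv\,d\omega$. Let $\mathcal L\subset L^1$ consist of the functions whose $\omega$-marginal is zero. If $q$ is the density of $Q$, the density $\gamma_\mu$ of $\mathcal N((\mu,0),I)$ belongs to $q+\mathcal L$.

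The direction of $x-(\mu,0)$ is a function of $(y-\mu v,\omega)$. These variables are annihilated by $D_\mu=\partial_v+\mu\cdot\nabla_y$. Consequently, for $\mu\in O$, test functions $\chi_i$ and small $t_i$,
$$\gamma_\mu+\sum_it_iD_\mu\chi_i\ \text{ is a null density.}\tag{10}$$

Let $h$ be an identity, and suppose the polynomial $f\mapsto\int h\prod_if(x_i)$ is not identically zero on $q+\mathcal L$. It vanishes at $\gamma_\mu$, so its degree $j$ there is positive. Its leading part is given by a nonzero symmetric $j$-linear form $B$ on $\mathcal L$, with a bounded kernel. This form does not depend on the base point.

Taking the coefficient of $t_1\cdots t_j$ in (10) gives $B(D_\mu\chi_1,\dots,D_\mu\chi_j)=0$. This equation is polynomial in $\mu$, so it extends from $O$ to $\mathbb R^k$. By homogeneity and continuity,
$$B(\partial_e\chi_1,\dots,\partial_e\chi_j)=0\qquad\text{for all }e\in\mathbb R^{k+1},\tag{11}$$
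where $\partial_e$ is the directional derivative in the variables $(y,v)$.

Consider the polynomials in $\zeta_1,\dots,\zeta_j\in\mathbb C^{k+1}$ whose differential operators send every $\chi_1\otimes\dots\otimes\chi_j$ into the kernel of $B$. They form an ideal. By (11), it contains $\prod_i(e\cdot\zeta_i)$ for every real $e$. These products vanish simultaneously only if some $\zeta_i$ is zero. By Hilbert's Nullstellensatz, there is $l$ such that the ideal contains $(\zeta_{1,a_1}\cdots\zeta_{j,a_j})^l$ for all coordinate indices $a_i$. That is,
$$B(\partial_{a_1}^l\chi_1,\dots,\partial_{a_j}^l\chi_j)=0.$$

The functions $\partial_a^l\chi$ span a dense subspace of $\mathcal L$. Indeed, take a bounded function that annihilates them and integrate it against a smooth function of $\omega$. The result is a bounded polynomial on the half-space $v>0$, hence a constant. So the function depends only on $\omega$ and annihilates $\mathcal L$, and the Hahn–Banach theorem gives density. Thus $B=0$, a contradiction. Every identity therefore vanishes at $Q$, which completes part 2.

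For part 1, fix $\mu\in O$. Since $p\ge2$, rotating a hyperplane about $\mu$ gives, by continuity, a hyperplane $A'$ with $Q$-mass $1/2$ on each side. Part 2, applied to $A'$ and $O\cap A'$, places $Q$ in the algebraic closure of a subset of $\mathcal P$. Lemma 1 finishes the proof. ∎
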